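# A Short Proof of Fast Convergence of Best-Response Dynamics in Lottery Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Goldberg bounded the convergence time of randomized best-response dynamics in lottery contests with $n\ge3$ homogeneous agents. We give a short, self-contained proof of their theorem. A one-line deterministic inequality replaces their random-walk coupling, and one sum-of-squares identity replaces their convexity analysis. Suppose that at each step every agent other than the previous mover is selected with probability at least $L$, and no agent with probability above $U<1/2$. We show that an $\epsilon$-approximate equilibrium is reached with probability at least $1-\delta$ in $O(\log\log(1/\gamma)+L^{-1}\log(n/(\epsilon\delta)))$ steps, where $\gamma$ depends on the initial profile. This removes the factors $1/(1-2U)$ from the original bound. The same identities give the worst-case lower bound, for $\epsilon\le1/2$ and under the normalization $L\ge1-(n-1)U$, with $\log(1/\epsilon)$ in place of $\log\log(1/\epsilon)$.

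## 1 Introduction

In the lottery contest of Tullock [10], agents pay for output and share a prize in proportion to what they produce. It is a standard model of rent seeking, and it also describes competition among proof-of-work miners. The game has a unique equilibrium, and one would like to know whether myopic agents find it quickly.

Best-response dynamics makes this question precise: at each step one agent switches to the output that is optimal against the current outputs of the others. With three or more agents the order of moves matters. Ghosh and Goldberg [5] let the mover be random. Every agent other than the previous mover is selected with probability at least $L$, and no agent with probability above $U<1/2$. Their main theorem [5, Theorem 8] says that $n\ge3$ homogeneous agents reach an $\epsilon$-approximate equilibrium with probability $1-\delta$ within

$$
O\!\left(\frac{1}{1-2U}\log\log\frac1\gamma+\frac{1}{L(1-2U)}\log\frac{n}{\epsilon\delta}+\frac{1}{(1-2U)^2}\log\frac1\delta\right) \tag{1}
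$$

steps, where $\gamma$ is a function of the initial profile. It also says that in the worst case, with probability $1-\delta$, they need

$$
\Omega\!\left(\Big(n+\frac1L\Big(1-\frac1{nU}\Big)\Big)\log(n\delta)+\log\log\frac1\epsilon+\log\log\frac1\gamma\right) \tag{2}
$$

steps. This paper gives a simpler proof of both bounds.

### 1.1 Our Results

For $U<1/2$ we prove the upper bound $O(\log\log(1/\gamma)+L^{-1}\log(n/(\epsilon\delta)))$, which implies (1). The proof also covers $U\ge1/2$, at the cost of a factor of at most $1/((n-1)L)$ on the first term.

We prove (2) with $\log(1/\epsilon)$ in place of $\log\log(1/\epsilon)$. Here we take $\epsilon\le1/2$ and $L\ge1-(n-1)U$. The first condition fixes the range of the asymptotic statement. The second excludes no selection process, and (2) is false without it. Both points are explained after Corollary 2. The only probabilistic tools we use are the union bound and the inequalities of Markov and Chebyshev.

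**Intuition for the proof of convergence.** We keep the three-part plan of [5]: leave the corner cases, make the total output $s$ large, and drive a potential to zero.

The first two parts rest on one observation. Once the corner cases are over, the agents other than the previous mover produce exactly $s^2$ in total. Each of them who has already moved also produces at most $1/4$, and hence at most $s/2$. Her next move therefore leaves a total of at least $\sqrt{s/2}$. A repeated move changes nothing, so progress is deterministic. In [5], the possibility of selecting an agent with more than half of the output is handled by discretizing $s$ and coupling it with a biased random walk. That agent can only be the previous mover, so none of this is needed.

For the third part, we write the potential as a variance plus a square. A single identity then shows that the agents' regrets sum to at least half the potential. When $s\ge1/4$, each move lowers the potential by a constant fraction of the mover's regret, and geometric decay follows. This replaces three Hessian computations and their case analyses in [5].

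### 1.2 Related Work

The closest work is that of Ghosh and Goldberg [5]. We take from it the model, the parameter $\gamma$, the plan above, the view of the dynamics as coordinate descent, and the coupon-collector approach to the lower bound. The recursion $s\mapsto\sqrt{s/2}$ and the calculation in the last case of Lemma 4 also appear there. We use none of its lemmas. The potential is due to Ewerhart [2], who showed that the homogeneous lottery contest is a best-response potential game.

Ghosh [3] treats convex costs by a different method, the discounted-sum dynamics. That paper already does without the assumption $U<1/2$ while keeping an additive $\log\log(1/\gamma)$ term, so we claim no priority for removing the assumption. Its upper bound for uniform selection has leading factor $n^2\log n$ instead of $n$, and so does not imply (1). It also proves a lower bound with the term $\log(1/\epsilon)/\log n$. For linear costs, our bound has no $\log n$ loss.

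Our comparison of regret and potential is an inequality of Polyak–Łojasiewicz type [9]. Using such an inequality instead of strong convexity to analyze randomized coordinate descent follows Karimi, Nutini and Schmidt [6]. The sum of regrets goes back to Nikaidô and Isoda [8]. It serves as a Lyapunov function for continuous-time best-response dynamics in Elkind, Ghosh and Goldberg [1] and in Ghosh [4].

## 2 Preliminaries

Throughout, $n\ge3$. We write $[n]=\{1,\dots,n\}$, $\lg=\log_2$, and $\log^+z=\max(0,\log z)$.

### 2.1 Lottery Contest

Agent $i\in[n]$ chooses an output $x_i\ge0$. For a profile $x$, put

$$
s=\sum_j x_j,\qquad r_i=\sqrt{s-x_i}.
$$

The agents have a common linear cost, which we normalize to $1$ by rescaling outputs. The utility of agent $i$ is $u_i(x)=x_i/s-x_i$ if $s>0$, and $1/n$ if $s=0$.

### 2.2 Best-Response Dynamics

Suppose $r_i>0$ and agent $i$ changes her output so that the total becomes $z\ge r_i^2$. Her utility is then

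$$
1-\frac{r_i^2}{z}-z+r_i^2=(1-r_i)^2-\frac{(z-r_i)^2}{z}. \tag{3}
$$

So her best response is $r_i-r_i^2$ if $0<r_i<1$, and $0$ if $r_i\ge1$. If $r_i=0$ there is no best response, and following [5] she plays a fixed value $a\in(0,1/4)$. In every case her new output is at most $1/4$.

Let $x^i$ be the profile obtained from $x$ by this move. The move is *interior* if $0<r_i<1$, and then $x^i$ has total $r_i$.

The dynamics starts from any $x_0\in\mathbb R^n_{\ge0}$. At step $t\ge0$ an agent $i_t$ moves, turning $x_t$ into $x_{t+1}$. We write $s_t$ for the total of $x_t$. Step $t\ge1$ is a *switch* if $i_t\ne i_{t-1}$. As in [5], the initial profile enters the bounds through

$$
\gamma=\min(A\cup B\cup\{a\}),\quad A=\{x_{0,i}: 0<x_{0,i}<1\},\quad B=\Big\{\sqrt{(1-\sqrt y)/2}: y\in A\Big\}.
$$

**Randomized model.** A *selection process* with parameters $0<L\le U\le1$ chooses $i_t=i$ with a probability $w_{t,i}$ that may depend on the whole history. We require $w_{t,i}\le U$ for all $i$, and $w_{t,i}\ge L$ for all $i\neq i_{t-1}$ (for all $i$ when $t=0$). In particular, $L\le1/n\le U$. Given the past, each step $t\ge1$ is a switch with probability at least

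$$
p=\max\{1-U,\ (n-1)L\}.
$$

Note that $p\ge L$, and that $p>1/2$ when $U<1/2$.

### 2.3 Equilibrium

A profile $x$ is an *$\epsilon$-approximate equilibrium* if $u_i(x)\ge(1-\epsilon)\,u_i(x_i',x_{-i})$ for every agent $i$ and every $x_i'\ge0$. When $r_i>0$, the *regret* of agent $i$ is $\rho_i=u_i(x^i)-u_i(x)$, and her condition reads $\rho_i\le\epsilon\,u_i(x^i)$.

### 2.4 A Potential Function

Let $\sigma=1-1/n\ge2/3$ and $V(x)=\sum_i(x_i-s/n)^2$. Since $\sum_{i<j}x_ix_j=(\sigma s^2-V)/2$, Ewerhart's potential, normalized as in [5], has two forms:

$$
f(x)=\frac{s^3}{3}-\sum_{i<j}x_ix_j+\frac{\sigma^3}{6}=\frac V2+\frac{(s-\sigma)^2(2s+\sigma)}{6}. \tag{4}
$$

For $s\le1$, the first form gives $f\le1/2$ and the second gives

$$
\frac V2+\frac{(s-\sigma)^2}{9}\ \le\ f\ \le\ \frac V2+\frac{(s-\sigma)^2}{2}. \tag{5}
$$

## 3 Three or More Homogeneous Agents

**Theorem 1.** *Consider a lottery contest with $n\ge3$ homogeneous agents, and let $\epsilon,\delta\in(0,1)$. All implied constants below are absolute.*

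*(i) For every initial profile and every selection process with parameters $L,U$, there is*

$$
T=O\!\left(\frac1p\log\log\frac1\gamma+\frac1L\log\frac{n}{\epsilon\delta}\right)
$$

*such that, with probability at least $1-\delta$, every $x_t$ with $t\ge T$ is an $\epsilon$-approximate equilibrium.*

*(ii) Let $0<L\le1/n\le U<1/2$ with $L\ge1-(n-1)U$, let $0<\gamma\le a$, and let $\epsilon\le1/2$. There are an initial profile with parameter $\gamma$ and a selection process with parameters $L,U$ for which, with probability at least $1-\delta$, reaching an $\epsilon$-approximate equilibrium takes*

$$
\Omega\!\left(\Big(n+\frac1L\Big(1-\frac1{nU}\Big)\Big)\log^+(n\delta)+\log\frac1\epsilon+\log\log\frac1\gamma\right)
$$

*steps.*

Taking $L=U=1/n$ gives the following.

**Corollary 2.** *With $n\ge3$ homogeneous agents and uniform selection, $O(\log\log(1/\gamma)+n\log(n/(\epsilon\delta)))$ steps suffice with probability at least $1-\delta$. For $\epsilon\le1/2$ and a worst-case initial profile, $\Omega(n\log^+(n\delta)+\log(1/\epsilon)+\log\log(1/\gamma))$ steps are needed with probability at least $1-\delta$.*

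The two conditions in (ii) that are not written in [5] deserve comment.

- The bound $1/2$ on $\epsilon$ may be replaced by any constant below $1$. Only the implied constant changes, as (9) below shows.
- Every $w_{t,i}$ is automatically at least $1-(n-1)U$, so a smaller $L$ describes the same processes. Allowing it would make (2) false. Indeed, fix $1/n<U<1/(n-1)$ and $\delta>1/n$, and let $L\to0$. Then (2) diverges, while (i) with $1-(n-1)U$ in place of $L$ gives a fixed upper bound.

The rest of this section proves Theorem 1.

### Analysis Part 1 (Warm-Up Phase)

Call a profile *regular with pivot $j$* if $0<s<1$ and $x_j=s-s^2$. An interior move produces a regular profile with the mover as pivot.

**Lemma 3.** *Let $x$ be regular with pivot $j$. Every move from $x$ is interior, and $x^j=x$. For $i\ne j$ we have $x_i\le s^2$, and*

$$
x_i\le\tfrac14\quad\Longrightarrow\quad r_i\ge\sqrt{s/2}. \tag{6}
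$$

*Proof.* The agents other than $j$ produce $s^2$ in total. Hence $r_j=s$, $x^j=x$, and $x_i\le s^2$ for $i\ne j$. For such $i$ we also have $0<x_j\le r_i^2\le s<1$, so her move is interior. If $x_i\le1/4$, then $x_i\le\sqrt{s^2\cdot\frac14}=s/2$, and so $r_i^2=s-x_i\ge s/2$. ∎

Thus, after the first interior move, every profile is regular with the previous mover as pivot, and only switches change the profile.

**Lemma 4.** *Consider the first switch that takes place after every agent has moved. All profiles after this switch are regular, with $s\ge\gamma$ and all outputs at most $1/4$.*

*Proof.* The outputs are at most $1/4$ because every agent has moved.

Suppose no move before this switch is interior. Just before the switch, every output is then $0$ or $a$. At most one is $a$, since $a$ is played only against zeros. So the previous mover faced a total of at most $a<1$. Her move was not interior, so she faced $0$ and played $a$. The agent making the switch therefore faces $a$, and her move is interior. In all cases, the profiles after the switch are regular.

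We show by induction that $s\ge\gamma$ from the first interior move on. Before that move, every output is $0$, $a$, or an initial output. The mover $i$ faces a total in $(0,1)$, so one of its summands lies in $A\cup\{a\}$. The new total is $r_i\ge r_i^2\ge\gamma$.

Now let agent $i$ make a later switch. If $x_i\le1/4$, then (6) gives $r_i\ge\sqrt{\gamma/2}\ge\gamma$. Otherwise $x_i$ is her initial output, so $x_i\in A$, and $x_i\le s^2$ gives

$$
r_i^2=s-x_i\ge\sqrt{x_i}\,(1-\sqrt{x_i})\ge\frac{1-\sqrt{x_i}}{2}\ge\gamma^2. \qquad ∎
$$

### Analysis Part 2 (Total Output)

Set

$$
m=\Big\lceil\lg\lg\frac1\gamma\Big\rceil,\qquad t_1=\Big\lceil\frac1L\ln\frac{3n}{\delta}\Big\rceil,\qquad t_2=\Big\lceil\frac2p\Big(m+\ln\frac3\delta\Big)\Big\rceil .
$$

Let $G$ be the event that every agent moves in the first $t_1$ steps and that the next $t_2$ steps contain more than $m$ switches.

**Lemma 5.** *We have $\mathbb P[G]\ge1-2\delta/3$. On $G$, every $x_t$ with $t\ge t_1+t_2$ is regular and has $s_t\ge1/4$.*

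*Proof.* An agent who has not yet moved is selected with probability at least $L$. So some agent misses the first $t_1$ steps with probability at most $n(1-L)^{t_1}\le\delta/3$. If $N$ counts the switches in the next $t_2$ steps, Markov's inequality gives

$$
\mathbb P[N\le m]\le2^m\,\mathbb E[2^{-N}]\le2^m(1-p/2)^{t_2}\le\delta/3 .
$$

On $G$, Lemma 4 applies after the first of these switches, so $2s\ge\gamma$. By (6), each further switch replaces $2s$ by at least $\sqrt{2s}$. After $k\ge m$ further switches, $2s\ge\gamma^{2^{-k}}\ge1/2$. ∎

### Analysis Part 3 (Potential Function)

**Lemma 6.** *Every regular profile $x$ satisfies:*

1. $u_i(x^i)=(1-r_i)^2$ *and* $\rho_i=(s-r_i)^2/s$ *for all $i$;*
2. $f(x)-f(x^i)=\frac13(s-r_i)^2(s+2r_i)\ge\frac13s^2\rho_i$ *for all $i$;*
3. $\sum_i\rho_i\ge\frac12f(x)$.

*Proof.* Part 1 is (3) at $z=r_i$ and $z=s$.

For part 2, fix the other agents' outputs and let $z$ be the total. By the first form in (4), the potential is $z^3/3-r_i^2z$ plus a constant. The difference between its values at $s$ and $r_i$ is $\frac13(s^3-3r_i^2s+2r_i^3)=\frac13(s-r_i)^2(s+2r_i)$.

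For part 3, we use the identity

$$
s^2-r_i^2=(x_i-s/n)+s(s-\sigma).
$$

The terms $x_i-s/n$ sum to zero, so the cross terms vanish when we square and sum. Both $s$ and $r_i$ are at most $\sqrt s$, so $(s^2-r_i^2)^2=s\rho_i(s+r_i)^2\le4s^2\rho_i$. Therefore

$$
4s^2\sum_i\rho_i\ \ge\ \sum_i(s^2-r_i^2)^2\ =\ V+ns^2(s-\sigma)^2\ \ge\ 2s^2f(x),
$$

where the last step uses $s<1$ and (5). ∎

**Lemma 7.** *A regular profile $x$ with $s\ge1/4$ and $f(x)\le\epsilon/(192n^2)$ is an $\epsilon$-approximate equilibrium.*

*Proof.* We have $0\le f(x^i)\le f(x)$. So Lemma 6(2) gives $\rho_i\le48f(x)\le\epsilon/(4n^2)$. The profile $x^i$ has total $r_i$, so (5) gives $|r_i-\sigma|\le3\sqrt{f(x)}\le1/(2n)$. Hence $u_i(x^i)=(1-r_i)^2\ge1/(4n^2)$, and $\rho_i\le\epsilon\,u_i(x^i)$. ∎

*Proof of Theorem 1(i).* The event $G$ is determined by the first $t_1+t_2$ steps. Condition on any history of $t\ge t_1+t_2$ steps in which $G$ holds, and write $x=x_t$. The previous mover would leave $f$ unchanged, and every other agent is selected with probability at least $L$. By Lemmas 5 and 6, the expected decrease of the potential at step $t$ is at least

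$$
L\sum_i\big(f(x)-f(x^i)\big)\ \ge\ \frac{Ls^2}{3}\sum_i\rho_i\ \ge\ \frac{L}{96}f(x).
$$

Let $t_3=\big\lceil\frac{96}{L}\ln\frac{288n^2}{\epsilon\delta}\big\rceil$ and $T=t_1+t_2+t_3$. Since $f\le1/2$ on regular profiles,

$$
\mathbb E[f(x_T)\mid G]\le\frac12e^{-Lt_3/96}\le\frac\delta3\cdot\frac{\epsilon}{192n^2}.
$$

By Markov's inequality and Lemma 5, with probability at least $1-\delta$ the event $G$ holds and $f(x_T)\le\epsilon/(192n^2)$. The potential does not increase afterwards, so Lemma 7 applies at every $t\ge T$. Since $p\ge L$, the time $T$ has the stated order. ∎

### Analysis Part 4 (Lower Bound)

We need two more facts. The first says that one move lowers the potential by at most a constant factor.

**Lemma 8.** *If $x$ is regular, then $f(x^i)\ge2^{-15}f(x)$ for every $i$.*

*Proof.* Let $j$ be a pivot. We may assume $i\ne j$. Write $r=r_i$. Lemma 6(2) gives $f(x)\le f(x^i)+(s-r)^2$, so it suffices to show that $f(x^i)\ge2^{-14}(s-r)^2$.

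If $r<5/8$, then $\sigma-r>1/24$, and (5) gives $f(x^i)\ge1/72^2>2^{-14}$.

If $r\ge5/8$, then $s+r-1\ge r^2+r-1\ge1/64$. The profile $x^i$ has entries $r-r^2$ and $s-s^2$ in positions $i$ and $j$, and their difference is $(s-r)(s+r-1)$. Since $V$ is at least half the squared difference of any two entries,

$$
f(x^i)\ge\tfrac12V(x^i)\ge\tfrac14(s-r)^2(s+r-1)^2\ge2^{-14}(s-r)^2. \qquad ∎
$$

The second is the usual second-moment bound for collecting coupons (see [7] for background).

**Lemma 9.** *Let $n\delta>1$. Suppose the movers are chosen independently, and each of $k\ge1$ designated agents is selected with probability $q\le1/2$ at every step. If $t\le\frac{k}{2nq}\ln(n\delta)$, then all $k$ agents move in the first $t$ steps with probability at most $\delta$.*

*Proof.* A designated agent misses these steps with probability $\pi=(1-q)^t\ge e^{-2qt}\ge(n\delta)^{-k/n}$. Two of them both miss with probability $(1-2q)^t\le\pi^2$. So the number $Z$ who miss has mean $k\pi$ and variance at most $k\pi(1-\pi)$. The inequalities of Chebyshev and Bernoulli give

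$$
\mathbb P[Z=0]\le\frac{1/\pi-1}{k}\le\frac{(n\delta)^{k/n}-1}{k}\le\frac{n\delta-1}{n}<\delta. \qquad ∎
$$

*Proof of Theorem 1(ii).* Start from

$$
x_0=(\gamma,\ \sqrt\gamma-\gamma,\ 0,\dots,0).
$$

Its two positive entries lie in $[\gamma,1/4]$, so every element of $B$ is at least $1/2$, and the parameter of $x_0$ is indeed $\gamma$. The profile is regular with pivot $2$ and total $\sqrt\gamma<1/2$. By Lemma 3, every $x_t$ is regular.

Whatever the order of moves, $s_{t+1}\le\sqrt{s_t}$, so

$$
s_t\le\gamma^{2^{-t-1}}. \tag{7}
$$

By (5), $f(x_0)\ge1/324>2^{-9}$, so Lemma 8 gives

$$
f(x_t)\ge2^{-15t-9}. \tag{8}
$$

On the other hand, every regular $\epsilon$-approximate equilibrium $x$ satisfies

$$
\min_i x_i>0,\qquad s\ge\frac{1-\epsilon}{4},\qquad f(x)\le\frac{2\epsilon}{1-\epsilon}. \tag{9}
$$

We check the three claims in turn.

- An agent with zero output has utility $0$, while $u_i(x^i)=(1-r_i)^2>0$.
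- If $s<1/4$, an agent $i$ other than the pivot has $u_i(x)\le x_i/s\le s$ and $u_i(x^i)\ge(1-\sqrt s)^2\ge1/4$. Hence $s\ge(1-\epsilon)/4$.
- We have $\rho_i\le\frac{\epsilon}{1-\epsilon}u_i(x)$ and $\sum_iu_i(x)=1-s<1$. Now apply Lemma 6(3).

Let $\tau$ be the first time at which $x_t$ is an $\epsilon$-approximate equilibrium. For $\epsilon\le1/2$, comparing (7) and (8) with (9) shows that, for every order of moves,

$$
\tau\ge\max\Big\{1,\ \ \lg\lg\frac1\gamma-3,\ \ \frac{\lg(1/\epsilon)-11}{15}\Big\}. \tag{10}
$$

If $n\delta\le1$, this finishes the proof, with uniform selection. Otherwise, note that by (9) each of the agents $3,\dots,n$ must move before time $\tau$. We apply Lemma 9 to $k$ of them, under one of two independent selection processes.

- *Uniform selection.* Take $k=n-2\ge n/3$ and $q=1/n$. With probability at least $1-\delta$, we get $\tau\ge\frac n6\ln(n\delta)$.
- *Slow agents.* Take $k=\max\{1,\lfloor n-1/U\rfloor\}$ and $q=L$. Then $\frac12(n-1/U)\le k\le n-2$. Give each of the other $n-k$ agents probability $(1-kL)/(n-k)$. This is at least $L$ because $nL\le1$. It is at most $U$ because either $n-k\ge1/U$, or $k=1$ and $L\ge1-(n-1)U$. With probability at least $1-\delta$, we get $\tau\ge\frac1{4L}\big(1-\frac1{nU}\big)\ln(n\delta)$.

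Use the process with the larger bound. Then, with probability at least $1-\delta$, the time $\tau$ is at least both of these bounds and satisfies (10). The inequality $\tau\ge1$ absorbs the additive constants in (10), and a maximum of four terms is at least a quarter of their sum. This gives the stated lower bound. ∎

## 4 Conclusion and Open Problems

The convergence theorem of Ghosh and Goldberg follows from two elementary facts. After the warm-up, every switch takes the total output from $s$ to at least $\sqrt{s/2}$. At every regular profile, the regrets sum to at least half the potential. Two questions remain.

1. For uniform selection, the upper bound contains $n\log(1/\epsilon)$, while the lower bound contains only $\log(1/\epsilon)$. Is the product necessary?
2. Lemma 6 relies on linear costs. Is there an analogue for homogeneous convex costs that would improve the factor $n^2\log n$ in [3] to $n$?

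## References

[1] E. Elkind, A. Ghosh and P. W. Goldberg. Continuous-time best-response and related dynamics in Tullock contests with convex costs. arXiv:2402.08541, 2024.

[2] C. Ewerhart. The lottery contest is a best-response potential game. *Economics Letters* 155:168–171, 2017.

[3] A. Ghosh. Best-response dynamics in Tullock contests with convex costs. arXiv:2310.03528, 2023.

[4] A. Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.

[5] A. Ghosh and P. W. Goldberg. Best-response dynamics in lottery contests. arXiv:2305.10881, 2023.

[6] H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[7] M. Mitzenmacher and E. Upfal. *Probability and Computing*, 2nd edition. Cambridge University Press, 2017.

[8] H. Nikaidô and K. Isoda. Note on non-cooperative convex games. *Pacific Journal of Mathematics* 5:807–815, 1955.

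[9] B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics* 3(4):864–878, 1963.

[10] G. Tullock. Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*, pages 97–112. Texas A&M University Press, 1980.
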